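# The Lock-in Threshold of Stochastic Popularity Dynamics on Arbitrary Influence Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravazzi, Frasca and Cocca proved that their stochastic popularity model locks in on the monopoly states when the weight $\gamma$ of content quality tends to zero on a fixed network. Their estimate needs $\gamma$ to be exponentially small in the number $n$ of users. We determine the logarithm of the stationary probability of monopoly up to constant factors, for every $n$, every directed influence network and every admissible $\gamma$. We assume that the number $m$ of channels is fixed, that popularity weights and qualities are bounded away from zero, and that the users' quality weights are comparable. The answer is an explicit function of the Katz centralities. Lock-in occurs if and only if $\gamma\Lambda\to0$, where the network parameter $\Lambda$ lies between the orders $n$ and $n\log n$. A second threshold decides whether one channel holds almost all of the popularity. When $\gamma\Lambda$ is small, the mixing time has order $1/\gamma$, whereas the previous upper bound was $\gamma^{-nm}$.

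## 1 Introduction

The audience of an online channel depends on its quality, on what each user's contacts consume, and on recommendations that favor what is already successful. Experiments show that signals of past success make outcomes more unequal and less predictable [1]. A basic question is how much weight users must give to quality to keep one channel from capturing the whole audience.

Ravazzi, Frasca and Cocca [2] proposed a Markov chain that combines these mechanisms, building on the deterministic model of [3]. Their metastability theorem [2, Theorem 5] states that its invariant distribution $\nu$ concentrates on the set $\mathcal Z^\star$ of monopoly states as the quality weight $\gamma$ tends to zero. For $n$ users, $m$ channels and popularity weights at least $\beta$, their proof gives
$$1-\nu(\mathcal Z^\star)\le mn\,(m/\beta)^{mn}\,\gamma. \tag{1}$$
We know of no later improvement. Three questions remain. First, (1) is informative only for exponentially small $\gamma$, and it does not say when lock-in fails. Second, it does not involve the influence network. Third, the mixing bound of [2] has order $\gamma^{-nm}$ and does not identify how long a dominant channel lasts.

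Related questions have been studied for copying models with mutation. In well-mixed populations of size $n$, a mutation rate below $1/(n\log n)$ justifies the reduction to monomorphic states, except in coexistence games [4]. For neutral models on a fixed structure, Allen and McAvoy [5] express the effect of rare mutations through coalescent branch lengths. Pymar and Rivera [6] give a meeting-time condition under which a reversible noisy voter model is close to consensus. The network results [5, 6] rest on coalescent duality. That duality does not apply here, because a user may engage with several channels or with none, and popularity is a ratio of random counts.

Section 2 recalls the model and our assumptions, including a lower bound on the popularity weights. Section 3 replaces (1) by two-sided estimates that are uniform in $n$ and in the network. Section 4 determines the switching and mixing times in the lock-in regime. Section 5 works out examples, and Section 6 discusses limitations. The proofs are in the appendices.

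## 2 Stochastic Model and Network Centrality

### 2.1 The engagement chain

Let $\mathcal V$ be a set of $n$ users, $\mathcal C$ a set of $m\ge2$ channels, and $P$ a row-stochastic matrix on $\mathcal V$. User $v$ has nonnegative weights with $\alpha_v+\beta_v+\gamma_v=1$, and channel $i$ has quality $q^{(i)}\in[0,1]$.

A state is an array $z=(z_v^{(i)})\in\{0,1\}^{\mathcal V\times\mathcal C}$. The popularity of channel $i$ is
$$\Pi^{(i)}(z)=\frac{\sum_v z_v^{(i)}}{\sum_{v,j}z_v^{(j)}},\qquad \Pi^{(i)}(0)=\frac1m .$$
Given $Y(t)=z$, the entries of $Y(t+1)$ are independent Bernoulli variables with means
$$\theta_v^{(i)}(z)=\alpha_v\sum_wP_{vw}z_w^{(i)}+\beta_v\Pi^{(i)}(z)+\gamma_vq^{(i)} .$$
In the monopoly state $z^{\star,i}$, every user engages with channel $i$ and with no other channel. We write $\mathcal Z^\star=\{z^{\star,i}:i\in\mathcal C\}$, $\gamma=\max_v\gamma_v$ and $\gamma_{\min}=\min_v\gamma_v$.

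Throughout, **$\beta_v\ge\beta$ for all $v$**, where $\beta\in(0,1)$. No connectivity or reversibility is required of $P$. We also use two further conditions.

**Assumption 1.** All $\gamma_v$ are positive, and $0<q_{\min}\le q^{(i)}<1$ for all $i$.

**Assumption 2.** $\gamma\le\Gamma\gamma_{\min}$ for a constant $\Gamma$.

Under Assumption 1 all transition probabilities are positive, so there is a unique invariant distribution $\nu$ [2, Theorem 3].

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $m$ and $\beta$, and on $q_{\min}$ and $\Gamma$ where these are assumed. They never depend on $n$, $P$ or $\gamma$. We write $x\asymp y$ for $cy\le x\le Cy$.

### 2.2 The centrality profile

Let $K=\operatorname{diag}(\alpha_v)P$. The Katz centrality vector [7] is
$$u^\top=\tfrac1n\mathbf 1^\top(I-K)^{-1}.$$
It satisfies $u_v\ge1/n$ and $1\le\|u\|_1\le1/\beta$. For real $k>0$ put
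$$\psi(k)=\sum_v u_v\min\{1,ku_v\},$$
and define
$$\mathcal E(x)=\sum_{k=1}^n\frac{x}{x+\psi(k)},\qquad \Lambda=\sum_{k=1}^n\frac1{\psi(k)},\qquad N=\frac1{\|u\|_2^2}.$$
Both $\psi(k)$ and $k/\psi(k)$ are nondecreasing, and
$$\min\{1,k/n\}\le\psi(k)\le\min\{1/\beta,\,k/N\},\qquad \psi(1)\ge\beta/N. \tag{2}$$
Consequently $\beta^2\le N\le n$ and
$$\max\{\beta n,\,N\log n\}\le\Lambda\le n(1+\log n).$$

## 3 Lock-in and Concentration of Popularity

### 3.1 Stationary weight of the monopoly states

Our main result bounds $\nu(\mathcal Z^\star)$ from both sides. It has no smallness condition on $\gamma$.

**Theorem 1 (Probability of monopoly).** *Under Assumption 1, for every $n$ and $P$,*
$$e^{-C\,\mathcal E(\gamma)}\le\nu(\mathcal Z^\star)\le e^{-c\,\mathcal E(\gamma_{\min})},$$
*where $C=C(m,\beta)$ and $c=c(m,\beta,q_{\min})$. If Assumption 2 also holds, then*
$$-\log\nu(\mathcal Z^\star)\asymp\sum_{k=1}^n\frac{\gamma}{\gamma+\psi(k)} .$$

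Since $\mathcal E(\gamma)\le\gamma\Lambda$, the exponential factor in (1) disappears: on every network,
$$1-\nu(\mathcal Z^\star)\le C\gamma\, n(1+\log n).$$
The upper bound in Theorem 1 then gives a necessary and sufficient condition.

**Corollary 1 (Lock-in threshold).** *Under Assumptions 1 and 2,*
$$1-\nu(\mathcal Z^\star)\asymp\min\{1,\gamma\Lambda\}.$$
*Along any sequence of models with fixed $m,\beta,q_{\min},\Gamma$, we have $\nu(\mathcal Z^\star)\to1$ if and only if $\gamma\Lambda\to0$, and $\nu(\mathcal Z^\star)\to0$ if and only if $\gamma\Lambda\to\infty$.*

**Remark 1 (Origin of the ideas).** The sum $\mathcal E$ is a network analogue of Ewens' expected number of alleles [8], and $\Lambda$ resembles the tree-length integral for multiple-merger coalescents [9]. Our use of Laplace transforms is modeled on branching processes with immigration [10]. We remove the deterministic drift by projecting along the noiseless dynamics, an idea of Katzenberger [11]; see also [12]. We use no theorem from these works. The additional difficulty here is that one influential user can move the system by an amount of order one, so a diffusion approximation is not available. Lemmas 1–4 provide estimates that remain valid in this case.

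### 3.2 Share of the leading channel

A channel can dominate without having an exact monopoly. This weaker property is governed by $N$, which acts as an effective population size, as for voter models on heterogeneous networks [13].

**Theorem 2 (Concentration of popularity).** *Under Assumptions 1 and 2, for every $n$ and $P$,*
$$\mathbb E_\nu\Big[1-\max_i\Pi^{(i)}\Big]\asymp\frac{\gamma N}{1+\gamma N}.$$

The two thresholds differ by a factor of at least $\log n$. For $1/\Lambda\ll\gamma\ll1/N$, the leading channel has popularity close to one, although the chain is rarely in a monopoly state.

## 4 Time Scales in the Metastable Regime

Let $\tau_{\mathcal Z^\star}$ be the hitting time of $\mathcal Z^\star$. The next result needs neither Assumption 1 nor Assumption 2. For $\gamma=0$ it gives a rate for the absorption result [2, Theorem 1] and removes its connectivity hypothesis.

**Proposition 1 (Time to reach a monopoly).** *There are $c,C$ depending only on $m,\beta$ such that, if $\gamma\Lambda\le c$, then for every state $z$*
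$$\mathbb E_z\tau_{\mathcal Z^\star}\le C\sum_{k=1}^n\frac1{k\psi(k)}\le2Cn .$$

Let $\tau_{\rm mix}(\varepsilon)$ be the first time at which the total variation distance to $\nu$ is at most $\varepsilon$ from every initial state.

**Theorem 3 (Switching and mixing times).** *Let Assumption 1 hold.*

*(i) For every channel $i$ and every $t$,*
$$\mathbb P_{z^{\star,i}}\big(\Pi^{(i)}(Y(s))\le\tfrac12\text{ for some }s\le t\big)\le C\gamma t .$$
*Consequently $\tau_{\rm mix}(1/4)\ge c/\gamma$.*

*(ii) Let Assumption 2 hold as well. There is $c>0$ such that, if $\gamma\Lambda\le c$, then every monopoly state is reached from every state in expected time at most $C/\gamma$, and*
$$\tau_{\rm mix}(\varepsilon)\le\frac C\gamma\log\frac2\varepsilon\qquad(0<\varepsilon<1).$$

In this regime the chain leaves an exact monopoly state after a time of order $1/(n\gamma)$ [2, Theorem 4]. Theorem 3 shows that the leader survives longer by a factor of order $n$, whatever the network.

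## 5 Examples

In both examples Assumptions 1 and 2 hold and $n$ is large.

**Example 1 (Balanced influence).** If $P$ is doubly stochastic, then $1/n\le u_v\le1/(\beta n)$. Hence $\psi(k)\asymp k/n$ for $k\le n$, and
$$-\log\nu(\mathcal Z^\star)\asymp n\gamma\log\big(1+\min\{n,1/\gamma\}\big).$$
The lock-in threshold is $1/(n\log n)$. At $\gamma=1/n$, the probability of monopoly is already $n^{-\Theta(1)}$.

**Example 2 (Power-law influence).** Let $\mathcal V=\{1,\dots,n\}$, $\alpha_v=1/2$ and $P=\mathbf 1\omega^\top$, where $\omega_v$ is proportional to $v^{-s}$. Then $u_v=1/n+\omega_v$. Splitting the sum that defines $\psi$ at $ku_v=1$ gives the following orders for $1\le k\le n$, with constants depending on $s$.

| Exponent | $\psi(k)$ | Lock-in threshold $1/\Lambda$ | Concentration threshold $1/N$ |
|---|---|---|---|
| $0\le s<\frac12$ | $k/n$ | $1/(n\log n)$ | $1/n$ |
| $s=\frac12$ | $(k/n)\log(en/k)$ | $1/(n\log\log n)$ | $(\log n)/n$ |
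| $\frac12<s<1$ | $\min\{kn^{2s-2},(k/n)^{1/s-1}\}$ | $1/n$ | $n^{2s-2}$ |
| $s>1$ | $1$ | $1/n$ | $1$ |

Both extreme orders of $\Lambda$ therefore occur.

## 6 Concluding Remarks

Under Assumptions 1 and 2, Katz centrality determines the orders of both thresholds. Influential users raise the lock-in threshold by at most a logarithmic factor, but they can raise the concentration threshold by a factor of order $n$.

Our constants are not optimized, and they are not uniform as $\beta\to0$ or $m\to\infty$. The upper bound on the mixing time is proved only for small $\gamma\Lambda$. Its order outside that regime remains open.

## Appendix A. Preliminary Results

This appendix uses neither Assumption 1 nor Assumption 2.

### A.1 Notation

We write $Wh(z)=\mathbb E_zh(Y(1))$ and $\nu(h)=\sum_z\nu(z)h(z)$. Put
$$b_v=\beta_v+\gamma_v,\qquad \mu_t^\top=\tfrac1n\mathbf 1^\top K^t,\qquad a_t=\mu_t^\top\mathbf 1,\qquad f_{t+1}=\mu_t^\top b=a_t-a_{t+1}.$$
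Then $u=\sum_{t\ge0}\mu_t$ and
$$a_t\le(1-\beta)^t,\qquad f_{t+1}\ge\beta a_t,\qquad u^\top K=u^\top-\mu_0^\top,\qquad u^\top b=1. \tag{3}$$

For $y$ in the cube $[0,1]^{\mathcal V\times\mathcal C}$, define $\Pi(y)$ as for states, and let
$$\bar y^{(j)}=\mu_0^\top y^{(j)},\qquad \sigma(y)=\sum_j\bar y^{(j)},\qquad r_i(y)=\sigma(y)-\bar y^{(i)}.$$
The noiseless map $T$ is given by $(Ty)^{(j)}=Ky^{(j)}+b\,\Pi^{(j)}(y)$. Thus
$$\theta_v^{(j)}(z)-(Tz)_v^{(j)}=\gamma_v\big(q^{(j)}-\Pi^{(j)}(z)\big). \tag{4}$$
Every $y$ on the segment from $Tz$ to $\theta(z)$ satisfies
$$y_v^{(j)}\ge\beta\Pi^{(j)}(z),\qquad 1-y_v^{(j)}\ge\beta\big(1-\Pi^{(j)}(z)\big),\qquad\sigma(y)\ge\beta. \tag{5}$$

Let $\lambda=1-\beta/2$ and $\hat u=\sum_t\lambda^{-t}\mu_t$. Then $\hat u\ge u$, $\|\hat u\|_1\le C$ and $\hat u^\top K\le\lambda\hat u^\top$. The *defect coordinates* relative to channel $i$ are $1-y_v^{(i)}$ and $y_v^{(j)}$ for $j\ne i$. We measure the distance to $z^{\star,i}$ by their weighted sum
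$$\ell_i(y)=\sum_v\hat u_v\Big(1-y_v^{(i)}+\sum_{j\ne i}y_v^{(j)}\Big).$$
We have
$$1-\bar y^{(i)}+r_i\le\ell_i\le C,\qquad 1-\Pi^{(i)}\le2\ell_i,\qquad \ell_i(Ty)\le\lambda\ell_i(y)+C\big(1-\Pi^{(i)}(y)\big). \tag{6}$$
For the middle inequality, note that $\ell_i\le1/2$ implies $\sigma\ge1/2$. By (4) and (6),
$$\ell_i(y)\le C(\ell_i(z)+\gamma)\quad\text{on the segment from }Tz\text{ to }\theta(z). \tag{7}$$

### A.2 The limiting share

The function $\Phi_i$ below is the limiting popularity of channel $i$ under iteration of $T$, regularized where the total engagement is small.

**Lemma 1.** *For each $i$ there is a $C^1$ function $\Phi_i$ from the cube to $[0,1]$, of class $C^2$ in each coordinate, with the following properties.*

*(a) $\Phi_i(y)\asymp u^\top y^{(i)}$ and $c(1-\Pi^{(i)})\le1-\Phi_i\le C\ell_i$.*

*(b) $\Phi_i(Ty)\ge\Phi_i(y)$. If $\sigma(y)\ge\beta/2$, then equality holds and $\sum_j\Phi_j(y)=1$.*

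*(c) With $\partial=\partial/\partial y_v^{(j)}$,*
$$\begin{aligned}
j=i:&\quad c\,u_vr_i\le\partial\Phi_i\le Cu_v\ell_i, &|\partial^2\Phi_i|&\le Cu_v^2\ell_i,\\
j\ne i:&\quad c\,u_v\bar y^{(i)}\le-\partial\Phi_i\le Cu_v\Phi_i, &|\partial^2\Phi_i|&\le Cu_v^2\Phi_i .
\end{aligned}$$

*Proof.* Let $g(s)=s+(\beta/2-s)_+^3$. On $[0,\infty)$ this function is $C^2$, with $g\ge\beta^3/8$, $1/4\le g'\le1$ and $0\le g''\le3$. Set
$$x_t=\mu_t^\top y^{(i)},\qquad \sigma_t=1-a_t+\sum_j\mu_t^\top y^{(j)},\qquad g_t=g(\sigma_t).$$
Then $|g_t-1|\le ma_t$, and $\sigma_t\ge\beta$ for $t\ge1$. Therefore $g_t-\sigma_t$, $1-g'(\sigma_t)$ and $g''(\sigma_t)$ vanish unless $t=0$ and $\sigma_0<\beta/2$. In that case $\ell_i(y)\ge1/2$.

*(A renewal estimate.)* Consider the linear recursion with input $e$,
$$g_t\xi_t=e_t+\sum_{s<t}f_{t-s}\xi_s,\qquad t\ge0. \tag{8}$$
We claim that
$$e\ge0\quad\Longrightarrow\quad \xi_t\asymp\sum_{s\le t}e_s\ \text{ uniformly in }t. \tag{9}$$
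If all $g_t$ are replaced by $1$, the solution is $\xi^0_t=\sum_{s\le t}\rho_{t-s}e_s$, where $\rho_0=1$ and $\rho_t=\sum_{s<t}f_{t-s}\rho_s$. Telescoping gives $\sum_{s\le t}a_{t-s}\rho_s=1$. Hence $\rho_t\le1$, and $\rho_{t+1}\ge\beta$ by (3). By induction,
$$\xi_t^0\prod_{s\le t}\min\{1,g_s^{-1}\}\le\xi_t\le\xi_t^0\prod_{s\le t}\max\{1,g_s^{-1}\}.$$
Both products lie in $[c,C]$, which proves (9). By linearity, $|\xi_t|\le C\sum_s|e_s|$ for any input.

Summing (8) gives
$$\sum_{s\le t}a_{t-s}\xi_s=\sum_{s\le t}\big[e_s+(1-g_s)\xi_s\big]. \tag{10}$$
So for summable $e$ the limit $\mathcal L\xi=\|u\|_1^{-1}\lim_t\sum_{s\le t}a_{t-s}\xi_s$ exists. Since $\sum_ta_t=\|u\|_1$, it lies between $\liminf\xi_t$ and $\limsup\xi_t$. It is unchanged by shifting $\xi$.

*(Definition and part (a).)* Let $\pi$ solve (8) with input $x$, and put $\Phi_i=\mathcal L\pi$. The sequence $1-\pi$ solves (8) with the nonnegative input
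$$g_t-\sigma_t+\sum_{j\ne i}\mu_t^\top y^{(j)}.$$
This input has sum at most $C\ell_i$. Its first term is at least $r_i$, and it equals $g_0(1-\pi_0)\ge c(1-\Pi^{(i)})$. Thus $0\le\pi_t\le1$, and (9) gives (a) together with
$$c\,\bar y^{(i)}\le\pi_t\le C\Phi_i,\qquad c\,r_i\le1-\pi_t\le C\ell_i. \tag{11}$$

*(Part (b).)* We have $\sigma_t(Ty)=\sigma_{t+1}(y)$ and $x_t(Ty)=x_{t+1}(y)+f_{t+1}\Pi^{(i)}(y)$. Hence the sequence
$$\Pi^{(i)}(y),\ \pi_0(Ty),\ \pi_1(Ty),\ \dots$$
solves (8) at $y$, with the input $x_0$ replaced by $g_0\Pi^{(i)}(y)\ge x_0$. This gives the inequality. If $\sigma(y)\ge\beta/2$, the two inputs coincide. In that case the inputs of the $m$ channels add up to $g_t-(1-a_t)$, whose solution is the constant $1$.

*(Part (c).)* The sequence $\partial\pi$ solves (8) with input $\mu_t(v)\big(\mathbf 1_{\{j=i\}}-g'(\sigma_t)\pi_t\big)$. By (11), for $j=i$ the bracket lies in $[c\,r_i,C\ell_i]$. For $j\neq i$ its negative lies in $[c\,\bar y^{(i)},C\Phi_i]$. The sequence $\partial^2\pi$ solves (8) with input
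$$-2g'(\sigma_t)\mu_t(v)\,\partial\pi_t-g''(\sigma_t)\mu_t(v)^2\pi_t .$$
The absolute sum of this input is at most $Cu_v^2\ell_i$ if $j=i$, and at most $Cu_v^2\Phi_i$ otherwise. These bounds show that the series (10) for $\pi$ converges uniformly together with its first and pure second partial derivatives. Hence $\partial\Phi_i=\mathcal L\partial\pi$ and $\partial^2\Phi_i=\mathcal L\partial^2\pi$, and (9) gives (c). ∎

### A.3 A quantitative Jensen inequality

**Lemma 2.** *Let $h$ be a function on $[0,1]^I$ that is nondecreasing and $C^2$ in each coordinate. Let $\ell$ be a linear form with nonnegative coefficients, and suppose that*
$$\partial_a^2h\le\tfrac12(\partial_ah)^2+\epsilon_a\ell\qquad(a\in I),$$
*where $\epsilon_a\ge0$. Let $\xi$ have independent Bernoulli entries with mean vector $p$, and let $I_0\subseteq I$. Suppose that $\partial_ah\ge s_a\ge0$ for $a\in I_0$ at every point that agrees with $p$ outside $I_0$. Then, for an absolute constant $c$,*
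$$\log\mathbb Ee^{-h(\xi)}\ge-h(p)-\ell(p)\sum_{a\in I}\epsilon_a+c\sum_{a\in I_0}p_a(1-p_a)^2\min\{s_a,s_a^2\}.$$

*Proof.* Consider first one variable, with $h'\ge s\ge0$ and $h''\le\frac12h'^2+\epsilon$. We show that
$$\log\mathbb Ee^{-h(\xi)}\ge-h(p)-\epsilon p+c\,p(1-p)^2\min\{s,s^2\}. \tag{12}$$
Adding $\epsilon(x-x^2/2)$ to $h$ reduces the claim to $\epsilon=0$. Then $e^{-h/2}$ is convex. Writing its second moment as squared mean plus variance gives
$$\mathbb Ee^{-h(\xi)}\ge e^{-h(p)}\big[1+p(1-p)(1-e^{-s/2})^2\big].$$
This proves (12) when $s(1-p)\le2$, because then $(1-p)\min\{s,s^2\}\le2\min\{1,s^2\}$. When $s(1-p)>2$,
$$\log\mathbb Ee^{-h(\xi)}\ge\log(1-p)-h(0)\ge-\frac p{1-p}+sp-h(p)\ge\frac{sp}2-h(p).$$

In the general case, integrate out one coordinate at a time, starting with those outside $I_0$, for which we take $s=0$. At coordinate $a$, use (12) with $\epsilon=\epsilon_a\ell|_{x_a=1}$, and note that $p_a\ell|_{x_a=1}\le\ell|_{x_a=p_a}$. Apart from the constant gain, this replaces $h$ by $(h+\epsilon_a\ell)|_{x_a=p_a}$. The new function satisfies the same hypotheses in the remaining coordinates, so the claim follows by induction. ∎

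### A.4 The drift inequality

Fix $\zeta\in(0,1/(2m)]$. In this subsection, constants may also depend on $\zeta$, and derivatives are taken in the defect coordinates relative to $i$.

**Lemma 3.** *There is a $C^2$ function $G_i$ on the cube with*
$$\ell_i\le G_i\le C\ell_i,\qquad u_v\le\partial G_i\le C\hat u_v,\qquad|\partial^2G_i|\le Cu_v^2\ell_i$$
*for every coordinate of user $v$, and with the following property. If $\Phi_i(Tz)\ge\zeta$ and $w=\Pi^{(i)}(z)$, then*
$$G_i(Tz)\le G_i(z)-\tfrac\beta2\ell_i(z)+Cw^4(1-w).$$

*Proof.* Let $\varrho=\beta/16$ and $\check x=\sum_t\varrho^tx_t$, with $x_t$ as in Lemma 1. Put
$$J=(\beta/2-\check x)_+^3,\qquad G_i=\ell_i+BJ,$$
where $B$ is chosen below. The function $J$ is nondecreasing in the defects. It vanishes with its derivatives unless $x_0<1/2$, in which case $\ell_i>1/2$. This gives the first three bounds.

By Lemma 1(a) and (3), $\zeta\le C\big(\sum_tx_t(z)+w\big)$. Since $x_t\le(1-\beta)^t$, there are constants $\epsilon,c_1>0$ such that $w\le\epsilon$ implies $\check x(z)\ge c_1$. Decrease $\epsilon$ so that $m\epsilon\le\min\{c_1/2,\beta/8\}$.

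Suppose $w\le\epsilon$. Then $x_0\le mw$ gives $x_0\le\check x/2$ and $\check x\le\beta/4$ at $z$. Also
$$\check x(Tz)\ge\frac{\check x(z)-x_0(z)}{\varrho}\ge2\check x(z).$$
Hence $J(Tz)\le J(z)-c_1^3$. For $B$ large, this decrease absorbs the last term of (6).

Suppose $w>\epsilon$. If $w\ge1/2$, then $J(Tz)=0$ by (5), so in all cases $J(Tz)\le2(1-w)$. The claim now follows from (6) and $1\le\epsilon^{-4}w^4$. ∎

Write $\kappa=\kappa(k)=k\psi(k)=\sum_v\min\{ku_v,k^2u_v^2\}$. For $\eta\in(0,1]$ define
$$\Psi_{k,i}=k(1-\Phi_i)+\eta\kappa G_i,\qquad F_{k,i}=e^{-\Psi_{k,i}},\qquad F_k=\max_iF_{k,i}.$$
Let $d_k(z)=\ell_i(z)$, where $i$ is the first channel attaining this maximum at $z$. Since $\kappa\le k/\beta$ and $\kappa$ is $(2/\beta)$-Lipschitz,
$$e^{-Ck\ell_i}\le F_k\le1\quad\text{for every }i,\qquad F_{k+1}\ge F_k\,e^{-Cd_k}. \tag{13}$$

**Lemma 4.** *There are $\eta$ and an integer $k_*\ge1$, depending only on $m,\beta,\zeta$, such that for all $k\ge k_*$ we have $\eta\kappa G_i\le\zeta k/2$ and*
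$$WF_{k,i}(z)\ge F_{k,i}(z)\,e^{c\kappa\ell_i(z)-C\gamma k}\quad\text{if }\Phi_i(Tz)\ge\zeta, \tag{14}$$
$$WF_k(z)\ge F_k(z)\,e^{c\kappa d_k(z)-C\gamma k}\quad\text{for every state }z. \tag{15}$$

*Proof.* Until $\eta$ is chosen, constants do not depend on it. Write $\Psi=\Psi_{k,i}$ and $w=\Pi^{(i)}(z)$.

*(Curvature.)* By Lemmas 1 and 3, $\partial\Psi\ge k|\partial\Phi_i|+\eta\kappa u_v$, and for some constant $C_1\ge1$,
$$|\partial^2\Psi|\le C_1ku_v^2,\qquad|\partial^2\Psi|\le C_1k|\partial\Phi_i|^2+C_1ku_v^2\ell_i .$$
The second bound is immediate if $j=i$ or $\ell_i\ge1/2$. Otherwise $\bar y^{(i)}\ge1/2$, so $|\partial\Phi_i|\ge cu_v$, and it follows from the first bound.

Let $k\ge2C_1$. If $\eta^2\kappa^2\ge2C_1k$, the first bound gives the hypothesis of Lemma 2 with $\epsilon_a=0$. If not, the second bound gives it with $\epsilon_a=C_1ku_v^2$. In this case $ku_v\le\max\{1,\kappa\}\le C\sqrt k/\eta$ for every $v$, and hence $k^2\|u\|_2^2\le C\kappa\sqrt k/\eta$. In both cases
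$$\sum_a\epsilon_a\le\frac{C\kappa}{\eta\sqrt k}.$$

*(Gain.)* Apply Lemma 2 to the defects of $Y(1)$, with $I_0=\{(v,j):j\ne i\}$. By (5) and Lemma 1(c), we may take $s_a=c\,ku_vw$. By (5) again, $1-p_a\ge\beta w$ on $I_0$, and $\sum_{j\ne i}p_{(v,j)}\ge\beta(1-w)$ for each $v$. The gain is therefore at least $c\kappa w^4(1-w)$.

By (4), $|\Psi(\theta(z))-\Psi(Tz)|\le C\gamma k$. Using (7), we obtain for every $z$ and $i$, provided $\eta\sqrt k\ge1$,
$$\log WF_{k,i}(z)\ge-\Psi_{k,i}(Tz)+c\kappa w^4(1-w)-\frac{C\kappa}{\eta\sqrt k}\ell_i(z)-C\gamma k. \tag{16}$$

*(Choice of parameters.)* If $\Phi_i(Tz)\ge\zeta$, Lemmas 1(b) and 3 give
$$\Psi(Tz)\le\Psi(z)-\tfrac\beta2\eta\kappa\,\ell_i(z)+C\eta\kappa w^4(1-w).$$
Choose $\eta$ so small that the gain in (16) absorbs the last term and that $\eta\kappa G_i\le\zeta k/2$. Then choose $k_*$ so large that $C/(\eta\sqrt{k_*})\le\beta\eta/4$. This proves (14).

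For (15), let $i$ be the channel that defines $d_k(z)$. If $\Phi_i(Tz)\ge\zeta$, apply (14). Otherwise $\Phi_i(z)<\zeta$, so $\Psi_{k,i}(z)\ge k(1-\zeta)$. Since $\sigma(Tz)\ge\beta$, some channel $j$ has $\Phi_j(Tz)\ge1/m\ge2\zeta$, and then $\Psi_{k,j}(Tz)\le k(1-3\zeta/2)$. Applying (16) to $j$ and enlarging $k_*$ gives
$$\log WF_k(z)\ge\log F_k(z)+\zeta k/4-C\gamma k.$$
This proves (15), because $\kappa d_k\le Ck$. ∎

Unless stated otherwise, we take $\zeta=1/(2m)$ from now on.

## Appendix B. Proofs for the Monopoly Probability

Write $\nu^\star=\nu(\mathcal Z^\star)$. By (2),
$$n\gamma\le C\,\mathcal E(\gamma). \tag{17}$$

### B.1 Proof of Theorem 1: lower bound

Let $L(k)=\nu(F_k)$, and let $\nu_k$ be the probability distribution $F_k\nu/L(k)$. Since $\nu(WF_k)=L(k)$, inequality (15) and Jensen's inequality give $c\kappa\,\nu_k(d_k)\le C\gamma k$. As $d_k\le C$, we get
$$\nu_k(d_k)\le\frac{C\gamma}{\gamma+\psi(k)}\qquad(k\ge k_*). \tag{18}$$
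Because $c\le F_{k_*}\le1$, this also yields
$$\nu(d_{k_*})\le\frac{C\gamma}{\gamma+\psi(1)}\le\frac{C\gamma N}{1+\gamma N}. \tag{19}$$
By (13) and Jensen's inequality,
$$\log L(k_*)\ge-C\nu(d_{k_*}),\qquad\log L(k+1)\ge\log L(k)-C\nu_k(d_k).$$
Summing, and using that $\psi$ is nondecreasing, we obtain $L(k_*+n)\ge e^{-C\mathcal E(\gamma)}$.

Next we claim that, for every $z$ and $i$,
$$\mathbb P_z(Y(1)\in\mathcal Z^\star)\ge e^{-Cn(\ell_i(z)+\gamma)}. \tag{20}$$
If $\ell_i(z)\le1/4$, then $\Pi^{(i)}(z)\ge1/2$. By (5), each defect of $Y(1)$ then has probability at most $1-\beta/2$. These probabilities sum to at most $n\ell_i(\theta(z))$, so (20) follows from (7). If $\ell_i(z)>1/4$, we use the crude bound from [2]. For a most popular channel $j$, each entry of $Y(1)$ agrees with $z^{\star,j}$ with probability at least $\beta/m$. The probability in (20) is thus at least $(\beta/m)^{mn}$, which suffices.

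Take $k=k_*+n$, so that $\psi(k)\ge1$. By stationarity, (20), Jensen's inequality and (18),
$$\nu^\star\ge\nu\big(F_k\,e^{-Cn(d_k+\gamma)}\big)\ge L(k)\,e^{-Cn(\nu_k(d_k)+\gamma)}\ge L(k)\,e^{-Cn\gamma}.$$
The lower bound now follows from (17). ∎

### B.2 Proof of Theorem 1: upper bound

*(Exit probabilities.)* Start from any state. With probability at least $\beta/m$, a most popular channel receives some engagement at the next step. Independently, any fixed other channel does so with probability at least $1-e^{-q_{\min}\sum_v\gamma_v}$. Hence $1-\nu^\star\ge c\min\{1,\sum_v\gamma_v\}$. A union bound then gives
$$\mathbb P_z(Y(1)\ne z)\le\min\Big\{1,m\sum_v\gamma_v\Big\}\le C(1-\nu^\star)\qquad(z\in\mathcal Z^\star). \tag{21}$$

*(One step.)* Fix $i$. Let $R(z)=\sum_{j\ne i}z^{(j)}$, and let $\mathcal D$ consist of all states except the $z^{\star,j}$ with $j\ne i$. For a vector $\phi\ge0$ and $0<\epsilon\le q_{\min}/2$, put
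$$S(\phi)=\sum_{z\in\mathcal D}\nu(z)e^{-\phi^\top R(z)},\qquad\tilde\phi_v=1-e^{-\phi_v},\qquad(\phi^+)^\top=\tilde\phi^\top\big(K+(1-\epsilon)b\mu_0^\top\big).$$
Write $|\cdot|$ for the $\ell^1$ norm. We claim that
$$S(\phi)\le e^{-c\gamma_{\min}|\tilde\phi|}S(\phi^+)+Ce^{-c\epsilon|\tilde\phi|}(1-\nu^\star). \tag{22}$$
By stationarity, $S(\phi)=\sum_z\nu(z)\,\mathbb E_z[e^{-\phi^\top R(Y(1))};\,Y(1)\in\mathcal D]$. By independence,
$$\mathbb E_ze^{-\phi^\top R(Y(1))}\le\exp\Big(-\tilde\phi^\top\sum_{j\ne i}\theta^{(j)}(z)\Big).$$
With $r=r_i(z)$ we have $1-\Pi^{(i)}(z)\ge r/(1+r)$. There are three cases.

- If $r\le\epsilon$, then $z\in\mathcal D$ and
$$\sum_{j\ne i}\theta_v^{(j)}(z)\ge(KR(z))_v+(1-\epsilon)b_vr+\gamma_vq_{\min}/2.$$
These states contribute at most the first term of (22).
- If $r>\epsilon$ and $z\notin\mathcal Z^\star$, then $\sum_{j\ne i}\theta_v^{(j)}(z)\ge\beta\epsilon/2$. These states contribute at most $e^{-\beta\epsilon|\tilde\phi|/2}(1-\nu^\star)$.
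- If $z=z^{\star,j}$ with $j\neq i$, then $Y(1)\in\mathcal D$ forces $Y(1)\ne z$. Order the entries and condition on the first one that differs from $z$. The entries remain independent, and all but at most one of the $Y_v^{(j)}(1)$ equal $1$ with probability at least $\beta$. The expectation is therefore at most $\mathbb P_z(Y(1)\ne z)\,e^{-\beta(|\tilde\phi|-1)}$, and (21) applies.

This proves (22).

*(One scale.)* Let $0<k\le n$ and $\epsilon=q_{\min}k/(2n)$, so that $\epsilon\le\psi(k)/2$. Define $\phi_0=k\mu_0$ and $\phi_{t+1}=\phi_t^+$.

By (3), $u^\top(K+b\mu_0^\top)=u^\top$, so $\phi_t\le ku$ for all $t$. Since $x-(1-e^{-x})\le\min\{x,x^2\}$,
$$|\tilde\phi_t|\ge|\phi_t|-k\psi(k),\qquad(1-\epsilon)|\tilde\phi_t|\le|\phi_{t+1}|\le k.$$
Thus $|\tilde\phi_t|\ge k\big(1-(1+3t/2)\psi(k)\big)$. Also $|\tilde\phi_0|\ge k/2$, because $k/n\le1$. It follows that
$$|\tilde\phi_t|\ge k/2\quad\text{for }0\le t\le t_k:=\lfloor1/(5\psi(k))\rfloor,$$
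and hence $\phi_{t_k+1}\ge(\beta k/4)\mu_0$. Moreover $1/(5\psi(k))\le t_k+1\le2n/k$. Since $S$ is nonincreasing, iterating (22) gives
$$S(k\mu_0)\le e^{-c\gamma_{\min}k/\psi(k)}\,S\big(\tfrac{\beta k}4\mu_0\big)+C\,\frac nk\,e^{-ck^2/n}(1-\nu^\star). \tag{23}$$

*(All scales.)* Let $\mathcal E=\mathcal E(\gamma_{\min})$, $\delta=\max\{\gamma_{\min},1/n\}$ and $n_l=(\beta/4)^ln$. Let $l_0\ge1$ be the number of indices $l\ge0$ with $n_l\ge n\delta^{1/4}$. We apply (23) at $k=n_0,\dots,n_{l_0-1}$.

By (2), $\mathcal E\le n\gamma_{\min}\log(1+1/\gamma_{\min})\le n\sqrt\delta$. Also $\delta^{-1/4}\le(n\sqrt\delta)^{1/2}$. So the error terms add up to at most
$$C\delta^{-1/4}e^{-cn\sqrt\delta}(1-\nu^\star)\le Ce^{-c'\mathcal E}(1-\nu^\star).$$

To bound the main exponent, we split the sum that defines $\mathcal E$. The integers $1\le k<n\delta$ contribute at most $n\gamma_{\min}\le C\gamma_{\min}n_0/\psi(n_0)$. Since $k/\psi(k)$ is nondecreasing, the integers in $(n_{l+1},n_l]$ contribute at most $C\gamma_{\min}n_l/\psi(n_l)$. Finally, $n_{4l_0}<n\delta$. Therefore
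$$\mathcal E\le C\gamma_{\min}\sum_{l<4l_0}\frac{n_l}{\psi(n_l)}\le4C\gamma_{\min}\sum_{l<l_0}\frac{n_l}{\psi(n_l)}.$$

For every $\phi\ge0$ we have $\nu(z^{\star,i})\le S(\phi)\le\nu(z^{\star,i})+1-\nu^\star$. The iteration thus yields
$$\nu(z^{\star,i})\le e^{-c\mathcal E}\big(\nu(z^{\star,i})+C(1-\nu^\star)\big).$$
Summing over $i$ and taking $C\ge1$, we obtain
$$\frac1{\nu^\star}\ge1+\frac{e^{c\mathcal E}-1}C\ge e^{c\mathcal E/C}.$$
This is the upper bound. Under Assumption 2, $\mathcal E(\gamma_{\min})\ge\mathcal E(\gamma)/\Gamma$, which gives the last statement of the theorem. ∎

### B.3 Proof of Corollary 1

Since $\psi(k)\ge1/n$ for $k\ge1$, inequality (17) gives
$$\mathcal E(\gamma)\le\gamma\Lambda\le(1+n\gamma)\,\mathcal E(\gamma)\le\big(1+C\mathcal E(\gamma)\big)\mathcal E(\gamma).$$
Thus $\min\{1,\mathcal E(\gamma)\}\asymp\min\{1,\gamma\Lambda\}$, and $\mathcal E(\gamma)\to\infty$ exactly when $\gamma\Lambda\to\infty$. Apply Theorem 1. ∎

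## Appendix C. Proof of Theorem 2

We use the following replacement estimate. If $\xi$ has independent Bernoulli entries with mean vector $p$, then Taylor's formula, applied to one coordinate at a time, gives
$$|\mathbb Eh(\xi)-h(p)|\le\tfrac12\sum_ap_a(1-p_a)\sup|\partial_a^2h|. \tag{24}$$

Let $\Delta=\mathbb E_\nu[1-\max_i\Pi^{(i)}]$. By (6), $\Delta\le2\nu(d_{k_*})$, so the upper bound follows from (19).

For the lower bound, let $Y$ be stationary. Let $I_t$ be the first most popular channel at time $t$, and write $\theta=\theta(Y(0))$. For any $j\ne I_0$,
$$1-\max_i\Pi^{(i)}(Y(1))\ge m^{-2}\,\bar Y^{(I_0)}(1)\,\bar Y^{(j)}(1).$$
The last two factors are conditionally independent, with means at least $\beta/m$ and $\gamma_{\min}q_{\min}$. Hence $\Delta\ge c\gamma$.

*(Individual users.)* Put
$$e_v=\mathbb E\sum_j\big|Y_v^{(j)}(0)-\mathbf 1_{\{j=I_0\}}\big|,\qquad e_v'=\mathbb E\sum_j\big|\theta_v^{(j)}-\mathbf 1_{\{j=I_0\}}\big|.$$
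By (4) and stationarity,
$$e_v'\le(Ke)_v+2\Delta+m\gamma,\qquad e_v\le e_v'+2\,\mathbb P(I_1\ne I_0). \tag{25}$$
Let $\mathcal B$ be the event that $\bar Y^{(I_0)}(1)<\beta/(2m)$ or $\sigma(Y(1))<\beta/2$. Given $Y(0)$, these two variables have means at least $\beta/m$ and $\beta$. Their variances are at most $n^{-2}\sum_{v,j}|\theta_v^{(j)}-\mathbf 1_{\{j=i\}}|$, for any channel $i$. Chebyshev's inequality, (7) and (19) give
$$\mathbb P(\mathcal B)\le\frac Cn\max_ve_v',\qquad\mathbb P(\mathcal B)\le\frac Cn\big(\nu(d_{k_*})+\gamma\big)\le C\gamma .$$
Outside $\mathcal B$, the event $I_1\ne I_0$ implies $1-\max_i\Pi^{(i)}(Y(1))\ge\beta/(2m^2)$. Thus $\mathbb P(I_1\ne I_0)\le C\Delta$. The row sums of $K$ are at most $1-\beta$, so (25) yields
$$\max_v(e_v+e_v')\le C\Delta,\qquad\mathbb P(\mathcal B)\le C\Delta/N,\qquad\mathbb E\,\ell_{I_0}(Y(0))\le C\Delta. \tag{26}$$

*(Balance equation.)* Let $H=1-\sum_j\Phi_j^2$. By stationarity,
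$$0=\mathbb E[H(Y(1))-H(\theta)]+\mathbb E[H(\theta)-H(TY(0))]+\mathbb E[H(TY(0))-H(Y(0))].$$
By (24), Lemma 1(c) and (26), the first term is at least $-C\Delta/N$. By Lemma 1(b), the third is at least $-C\mathbb P(\mathcal B)\ge-C\Delta/N$.

For the second term, write $z=Y(0)$ and $i=I_0$. Let a dot denote the derivative along the segment from $Tz$ to $\theta$, parametrized by $[0,1]$. On this segment $\sum_j\Phi_j=1$ and $|\dot\Phi_j|\le C\gamma$. So $\dot H\ge-2\dot\Phi_i-C\gamma(1-\Phi_i)$. By (4) and Lemma 1(c),
$$-\dot\Phi_i\ge c\gamma\,\bar y^{(i)}-C\gamma\big(1-\Pi^{(i)}(z)\big).$$
With (6) and (7), this gives $\dot H\ge c\gamma-C\gamma(\ell_i(z)+\gamma)$. By (26), the second term is at least $c\gamma-C\gamma\Delta$.

Adding the three estimates gives $c\gamma\le C\Delta(\gamma+1/N)$, which is the lower bound. ∎

## Appendix D. Proofs for the Time Scales

### D.1 Proof of Proposition 1

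Let $V=\sum_k(1-F_k)/\kappa(k)$, where $k$ runs from $k_*$ to $k_*+n-1$. Then
$$0\le V\le\sum_{k=1}^n\frac1{\kappa(k)}\le\sum_{k=1}^n\frac n{k^2}\le2n .$$
For $z\notin\mathcal Z^\star$, the number $\ell=\min_i\ell_i(z)$ lies in $[1/n,C]$. By (15), (13) and $e^x\ge1+x$,
$$WV(z)-V(z)\le-c\int_{k_*}^{k_*+n}\ell\,e^{-Ck\ell}\,dk+C\gamma\Lambda\le-c'+C\gamma\Lambda .$$
For small $\gamma\Lambda$ the right side is at most $-c'/2$. Optional stopping gives the claim. ∎

### D.2 Proof of Theorem 3(i)

By Lemma 1(a), there is $c_2\in(0,1/2]$ such that $\Phi_i\ge1-c_2$ implies $\Pi^{(i)}>1/2$. Let $\tau$ be the first time at which $\Phi_i<1-c_2$, and put $F=F_{k_*,i}$.

Before $\tau$, Lemma 1(b) and (14) give $WF\ge F-C\gamma$. Since $F(z^{\star,i})=1$,
$$(1-e^{-k_*c_2})\,\mathbb P_{z^{\star,i}}(\tau\le t)\le\mathbb E_{z^{\star,i}}\big[1-F(Y(t\wedge\tau))\big]\le C\gamma t .$$
This proves the first claim. Some channel $i$ satisfies $\nu(\Pi^{(i)}>1/2)\le1/2$. Starting from $z^{\star,i}$, the distance to $\nu$ at time $t$ is then at least $1/2-C\gamma t$, which gives the second claim. ∎

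### D.3 Proof of Theorem 3(ii)

Since $\Lambda\ge\beta n$, the hypothesis makes $\gamma$ as small as needed. Fix $i$, and write $\Phi=\Phi_i$ and $M(y)=\hat u^\top y^{(i)}$.

*(Gaining a positive share.)* Let $z$ satisfy $\Phi(Tz)\le c_0$, where $c_0$ is a small constant, and write $\theta=\theta(z)$. By Lemma 1(a) and (3),
$$\Pi^{(i)}(z)\le u^\top(Tz)^{(i)}\le Cc_0\le q_{\min}/2.$$
On the segment from $Tz$ to $\theta$ we have $r_i\ge\beta/2$ and $\Phi\le c_0+C\gamma$. By (4) and Lemma 1(c), $\dot\Phi\ge c\gamma r_i-C\gamma\Phi$ there. For small $c_0$ and $\gamma$, Lemma 1(b) then gives
$$\Phi(\theta)\ge\Phi(z)+c\gamma. \tag{27}$$

Let $Q=\sum_vu_v^2\theta_v^{(i)}$. Then $Q\ge c(\Pi^{(i)}(z)+\gamma)/N$, and therefore
$$WM(z)=M(\theta)\le\lambda M(z)+CNQ. \tag{28}$$
Apply (24) first to the entries of the other channels, conditionally on $Y^{(i)}(1)$, and then to the entries of channel $i$. Lemma 1 and (28) give
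$$|W\Phi(z)-\Phi(\theta)|\le CQ+CM(\theta)/N\le C_2\big(Q+M(z)/N\big).$$
Changing $Y_v^{(i)}(1)$ from $0$ to $1$ increases $\Phi$ on average by at least $cu_vr_i(\theta)\ge cu_v$. Bessel's inequality for the independent variables $Y_v^{(i)}(1)$ therefore gives
$$\operatorname{Var}_z\Phi(Y(1))\ge c\sum_vu_v^2\theta_v^{(i)}(1-\theta_v^{(i)})\ge cQ .$$

Consider the bounded function $V=\Phi+B_2\Phi^2-B_1M/N$. If $2B_2\Phi(\theta)\le1$, convexity of $x+B_2x^2$ and the preceding estimates give
$$WV(z)-V(z)\ge c\gamma-2C_2\Big(Q+\frac{M(z)}N\Big)+cB_2Q+B_1\Big(\frac{\beta M(z)}{2N}-CQ\Big).$$
Choose $B_1=4C_2/\beta$, then $B_2$ large, and then $c_0$ and $\gamma$ small. The drift is then at least $c\gamma$. From any state, the set $\{z:\Phi(Tz)>c_0\}$ is thus reached in expected time at most $C/\gamma$.

On this set $u^\top\theta^{(i)}\ge\beta\,u^\top(Tz)^{(i)}\ge c$, so $W\Phi\ge c$ by Lemma 1(a). Hence there is a constant $\zeta\in(0,1/(2m)]$ such that the next state satisfies $\Phi\ge2\zeta$ with probability at least $c$.

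*(Reaching the monopoly.)* Apply Lemma 4 with this $\zeta$, and let $F=F_{k_*,i}$. Start from a state with $\Phi\ge2\zeta$, so that $F\ge e^{-k_*(1-3\zeta/2)}$. Let $\tau$ be the first time at which $\Phi<\zeta$ or $Y\in\mathcal Z^\star$.

Proposition 1 gives $\mathbb E\tau\le C\Lambda\le C/\gamma$. Before $\tau$, (14) gives $WF\ge F-C\gamma$. At time $\tau$, either $Y=z^{\star,i}$ or $F\le e^{-k_*(1-\zeta)}$, because $\Phi$ vanishes at the other monopoly states. By optional stopping,
$$\mathbb P(Y(\tau)=z^{\star,i})\ge e^{-k_*(1-3\zeta/2)}-e^{-k_*(1-\zeta)}-C\gamma\Lambda\ge c$$
when $\gamma\Lambda$ is small. Repeating the two stages until success shows that $z^{\star,i}$ is reached from any state in expected time at most $C_3/\gamma$, for a constant $C_3$.

*(Mixing.)* By Theorem 1, for small $\gamma\Lambda$ we have $1-\nu^\star\le1/(8m)$. We can then choose $i$ with $\nu(z^{\star,i})\ge1/(2m)$. By stationarity, for every $t$,
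$$\mathbb P_{z^{\star,i}}(Y(t)\notin\mathcal Z^\star)\le\frac{1-\nu^\star}{\nu(z^{\star,i})}\le\frac14 .$$
By part (i), the probability of being in another monopoly state is at most $1/4$ for $t\le t_0=\lfloor c/\gamma\rfloor$, and $t_0\ge1$ for small $\gamma$. So $\mathbb P_{z^{\star,i}}(Y(t)=z^{\star,i})$ is at least $1/2$ for $t\le t_0$. By the Markov property, it is at least $2^{-\lceil t/t_0\rceil}$ for all $t$.

Let $t_1=\lceil2C_3/\gamma\rceil$. From any state, $z^{\star,i}$ is visited by time $t_1$ with probability at least $1/2$. The strong Markov property gives
$$\mathbb P_z(Y(t_1)=z^{\star,i})\ge\tfrac12\,2^{-\lceil t_1/t_0\rceil}\ge c\qquad\text{for every }z.$$
Two copies of the chain can therefore be coupled with probability at least $c$ in each block of $t_1$ steps. The distance to $\nu$ after $l$ blocks is at most $(1-c)^l$, which gives the bound on $\tau_{\rm mix}(\varepsilon)$. ∎
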